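# The Sample Cost of Answering the Statistical Queries of Accelerated Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman, Guzmán and Vempala showed that Nesterov's accelerated method minimizes a smooth stochastic convex objective to accuracy $\varepsilon$ using statistical queries, each of which can be answered from $O(1/\varepsilon^2)$ samples. They asked how many samples are needed to answer *all* the queries of such an adaptive algorithm. We determine this number for the accelerated method, up to logarithmic factors. It is $\varepsilon^{-5/2}$, the cost of drawing a fresh batch in every iteration.

More generally, if the objective is $1$-smooth and the individual losses are $\Lambda$-smooth, the number is $\min\{\Lambda^{1/3},\varepsilon^{-1/2}\}/\varepsilon^2$. The lower bound holds in dimension $\mathrm{poly}(1/\varepsilon)$ and places no restriction on how the samples are used. It persists when the step size is reduced by any constant factor.

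## 1 Introduction

A statistical query (SQ) algorithm [Kea98] accesses its input distribution by asking for expectations of bounded functions, and accepts any answer within a tolerance $\tau$. Its *estimation complexity* is $1/\tau^2$, roughly the number of samples needed for one answer. When later queries depend on earlier answers, answering all of them from one dataset may cost more.

Feldman, Guzmán and Vempala [FGV15] gave SQ versions of first-order methods for minimizing $F(x)=\mathbb E[f(x,\mathbf w)]$. Their estimation complexity matches the sample complexity of the optimization problem. The first open problem of that paper asks how many samples are necessary and sufficient for answering the queries of these algorithms. If the answer were close to the estimation complexity, their bounds would turn into optimal sample bounds.

We study this question for their smooth Euclidean setting. The losses $f(\cdot,w)$ are convex and $1$-Lipschitz, the domain lies in the unit ball, and $F$ is $1$-smooth. Smoothness is required only of $F$, a feature that [FGV15] emphasizes. The algorithm runs $T=\Theta(\varepsilon^{-1/2})$ steps of Nesterov's method and estimates each gradient to error $\delta=\Theta(\varepsilon)$. One gradient costs $\Theta(\varepsilon^{-2})$ samples, and a fresh batch for each step costs $\tilde O(\varepsilon^{-5/2})$.

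### 1.1 Overview of Results

Call a run of the method *$\delta$-accurate* if every gradient supplied to it is within $\delta$ of the gradient of $F$ at the current iterate. In an *$(h,\Lambda)$-instance*, $F$ is $h$-smooth and each loss is $\Lambda$-smooth. The value $\Lambda=\infty$ means that no smoothness is assumed of the losses. The method always uses step size $1$, so a small $h$ corresponds to a conservative step. Section 2 gives the full definitions.

**Theorem 1.1.** *Fix $h\in(0,1]$, and let $\delta>0$ be sufficiently small in terms of $h$. For all $T\ge1$ and $\Lambda\in[1,\infty]$ there is a family of $(h,\Lambda)$-instances on the unit ball of dimension $\mathrm{poly}(1/\delta)$, sharing one loss function, with the following property. Any estimator that produces a $\delta$-accurate run of $T$ steps with probability at least $2/3$ on every member of the family needs*
$$n\ \ge\ \frac{\min\{T,\ \delta^{-1/2},\ \Lambda^{1/3}\}}{\delta^2\log^{11}(1/\delta)}$$
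*samples.*

The estimator knows the loss, the family and the algorithm. It has unlimited computing power and may plan the whole run in advance. A simple online estimator matches the bound.

**Theorem 1.2.** *Let $\delta\le1/2$ and $T=O(\delta^{-1/2})$. There is an estimator that, on every $(1,\Lambda)$-instance, produces a $\delta$-accurate run of $T$ steps with probability at least $2/3$ from*
$$O\big(\min\{T,\Lambda^{1/3}\}\,\delta^{-2}\log^4(1/\delta)\big)$$
*samples. It evaluates only gradients of sampled losses at the iterates.*

Section 6 transfers both bounds to the statistical queries themselves. Table 1 summarizes the outcome.

| Smoothness of each loss | Estimation complexity [FGV15] | Samples needed for all queries |
|---|---|---|
| $\Lambda=O(1)$ | $O(\varepsilon^{-2})$ | $\tilde\Theta(\varepsilon^{-2})$ |
| $1\le\Lambda\le\varepsilon^{-3/2}$ | $O(\varepsilon^{-2})$ | $\tilde\Theta(\Lambda^{1/3}\varepsilon^{-2})$ |
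| $\Lambda\ge\varepsilon^{-3/2}$, or no assumption | $O(\varepsilon^{-2})$ | $\tilde\Theta(\varepsilon^{-5/2})$ |

*Table 1: The accelerated method on a $1$-smooth objective. Logarithms of $1/\varepsilon$ and of the dimension are suppressed.*

### 1.2 The cube root and the lower bound

The convergence proof of the method limits the Bregman divergence accumulated in step $t$ to about $t^{-3}$ on average. The gradient of a random loss therefore changes by about $\sqrt{\Lambda/t^3}$ in root mean square during that step. After time $\Lambda^{1/3}$ these changes are small, and estimating differences of gradients becomes cheaper than starting afresh. This gives Theorem 1.2.

The lower bound shows that the whole divergence budget can be used. We first construct adaptive vector queries for which every round uses up many samples. These queries are very sensitive to earlier answers, whereas a smooth objective cannot be. We therefore store the answers in an encoding whose resolution doubles in each step, which reduces the sensitivity per step to a constant.

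It remains to make the accelerated method carry out these steps. We construct a reference trajectory along which convexity holds with slack about $t^{-3}$. The slack lets us prescribe a different local objective near each point of the trajectory. A small gradient in one group of coordinates is then amplified by momentum, while curvature erases the old state in another group.

### 1.3 Related work

The closest work is by Livni [Liv24a]. He proves a lower bound of $\Omega(\sqrt T/\varepsilon^2)$ for $T$ gradient queries of an adversary who knows the distribution. For gradient descent with step $O(\varepsilon)$ on non-smooth losses he proves $\tilde\Omega(\varepsilon^{-5/2})$, against a fresh-batch cost of $\tilde O(\varepsilon^{-4})$. That bound assumes that the estimator has only local access to the losses and generalizes post hoc. Neither result covers the accelerated method.

Lower bounds for adaptive queries go back to Hardt and Ullman [HU14] and Steinke and Ullman [SU15]. Their analysts know the distribution, identify the samples, and exclude them from later queries. Elder [Eld16] considered analysts without this knowledge and ruled out a restricted class of estimators. Nissim, Stemmer and Tsfadia [NST23] ruled out efficient estimators under a cryptographic assumption. Zrnic and Hardt [ZH19] gave positive results for analysts with contractive dynamics.

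Our Lemma 4.1 follows the identify-and-exclude strategy. It uses inner-product tracing as in [DSSUV15], and independent blocks as in [BUV14, Liv24a].

Attia and Koren [AK21] showed that Nesterov's method can amplify perturbations exponentially on smooth convex functions. Instability alone does not give a sample lower bound, because our estimator may use its allowed errors to steer the run. The idea of storing information in the iterate appears in lower bounds for empirical gradient descent (e.g. [Liv24b]). Our upper bound uses variance reduction along a binary tree, as in [AFKT21]. Other tools are credited where they are used.

## 2 Preliminaries

Norms are Euclidean, $\Pi_\rho$ is the projection onto the ball of radius $\rho$ about the origin, and $\|v\|_H^2=\langle v,Hv\rangle$. A function is $L$-smooth if its gradient is $L$-Lipschitz on $\mathbb R^d$. Write $V_F(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle$. For a differentiable convex $F$, each of the inequalities
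$$\frac{\|\nabla F(x)-\nabla F(y)\|^2}{2L}\ \le\ V_F(y,x)\ \le\ \frac L2\|x-y\|^2\qquad\text{for all }x,y\tag{1}$$
is equivalent to $L$-smoothness [Nes04, Theorem 2.1.5].

An *$(h,\Lambda)$-instance* consists of:

- a closed convex subset $\mathcal K$ of the unit ball, containing $0$;
- a loss $f:\mathbb R^d\times\mathcal W\to\mathbb R$ that is convex, $1$-Lipschitz and $\Lambda$-smooth in its first argument;
- a distribution $D$ for which $F(x)=\mathbb E_{\mathbf w\sim D}[f(x,\mathbf w)]$ is $h$-smooth.

**The accelerated method:** The algorithm of [FGV15, Section 4.2.2] is the method of [Nes05, dAs08]. Put $\alpha_t=(t+1)/2$ and $x_0=0$. Given a gradient estimate $g_t$ at $x_t$, it computes
$$y_t=\Pi_{\mathcal K}(x_t-g_t),\qquad z_t=\Pi_{\mathcal K}\Big(-\sum_{i\le t}\alpha_ig_i\Big),\qquad x_{t+1}=\frac{2z_t+(t+1)y_t}{t+3}.\tag{2}$$

**Definition 2.1.** A *run* of $T$ steps is a sequence $g_0,\dots,g_{T-1}$ together with the iterates (2). It is *$\delta$-accurate* if $\|g_t-\nabla F(x_t)\|\le\delta$ for all $t<T$. An *estimator* is any randomized function of $n$ independent samples from $D$.

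If the projections are omitted, eliminating $z_t$ gives
$$y_t=x_t-g_t,\qquad (t+3)x_{t+1}=x_t+2(t+1)y_t-t\,y_{t-1}.\tag{3}$$
Equivalently, $(t+3)(x_{t+1}-x_t)=t(x_t-x_{t-1})-2(t+1)g_t+tg_{t-1}$. By induction,
$$x_{t+1}-x_t=-\sum_{i\le t}\kappa_{t,i}\,g_i,\qquad \kappa_{t,t}=\frac{2(t+1)}{t+3},\qquad \kappa_{t,i}=\frac{\omega_i}{\pi_t}\quad(i<t),\tag{4}$$
where $\omega_i=(i-1)(i+1)(i+2)$ and $\pi_t=(t+1)(t+2)(t+3)$.

## 3 Estimating the Gradients along a Run

Define a pseudometric by $\varrho(x,y)^2=\mathbb E\|\nabla f(x,\mathbf w)-\nabla f(y,\mathbf w)\|^2$. Clearly $\varrho\le2$. Applying (1) to each loss gives
$$\varrho(x,y)^2\le2\Lambda\,V_F(y,x).\tag{5}$$
We bound the movement of the iterates in this pseudometric by keeping the terms that the usual convergence proof discards.

**Lemma 3.1.** *If $T=O(\delta^{-1/2})$, every $\delta$-accurate run on a $(1,\Lambda)$-instance satisfies*
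$$\sum_{t=1}^{T-1}t^2\varrho(x_{t-1},x_t)^2=O(\Lambda).$$

*Proof.* Let $S_t=\sum_{i\le t}\alpha_i=(t+1)(t+2)/4$, with $S_{-1}=0$ and $z_{-1}=0$. Put $s_t=y_t-x_t$ and $\nu_t=-g_t-s_t$. Since $y_t$ is a projection, $\langle\nu_t,y-y_t\rangle\le0$ for all $y\in\mathcal K$. The following quantities are nonnegative (we set $Q_0=0$):
$$P_t=\tfrac12\|s_t\|^2-V_F(y_t,x_t),\qquad Q_t=V_F(y_{t-1},x_t),\qquad R_t=\frac{\alpha_t}{S_t}\langle\nu_t,y_t-z_t\rangle .$$

Let $\hat y=(\alpha_tz_t+S_{t-1}y_{t-1})/S_t$ and $\hat s=\hat y-x_t=(\alpha_t/S_t)(z_t-z_{t-1})$. Then
$$\langle g_t,\hat s-s_t\rangle+\tfrac12\|\hat s\|^2-\tfrac12\|s_t\|^2=\langle\nu_t,y_t-\hat y\rangle+\tfrac12\|\hat s-s_t\|^2\ge R_t+\tfrac12\|\hat s-s_t\|^2 .$$
Replacing $g_t$ by $\nabla F(x_t)$ changes the left side by at most $\frac12\delta^2+\frac12\|\hat s-s_t\|^2$. Hence
$$F(y_t)\le F(x_t)+\langle\nabla F(x_t),\hat s\rangle+\tfrac12\|\hat s\|^2-P_t-R_t+\tfrac12\delta^2 .$$
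Let $x^*$ minimize $F$ on $\mathcal K$. Multiply by $S_t$, and use $\alpha_t^2\le S_t$, convexity and $\|z_t-x^*\|\le2$. We obtain
$$\begin{aligned}S_tF(y_t)+S_t(P_t+R_t)+S_{t-1}Q_t\le{}&S_{t-1}F(y_{t-1})+\alpha_tF(x^*)+2\alpha_t\delta+\tfrac12S_t\delta^2\\&+\alpha_t\langle g_t,z_t-x^*\rangle+\tfrac12\|z_t-z_{t-1}\|^2 .\end{aligned}$$

The point $z_t$ minimizes $\Psi_t(z)=\frac12\|z\|^2+\sum_{i\le t}\alpha_i\langle g_i,z\rangle$ on $\mathcal K$. By strong convexity,
$$\Psi_t(z_t)-\Psi_{t-1}(z_{t-1})\ge\alpha_t\langle g_t,z_t\rangle+\tfrac12\|z_t-z_{t-1}\|^2 .$$
Since $\Psi_{T-1}(z_{T-1})\le\Psi_{T-1}(x^*)$, the terms $\alpha_t\langle g_t,z_t-x^*\rangle+\frac12\|z_t-z_{t-1}\|^2$ sum to at most $1/2$. Telescoping, and using $F(y_{T-1})\ge F(x^*)$, gives
$$\sum_{t<T}\big(S_t(P_t+R_t)+S_{t-1}Q_t\big)=O(1+T^2\delta+T^3\delta^2)=O(1).\tag{6}$$

Next we bound $s_{t+1}$. Since $x_{t+1}\in\mathcal K$,
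$$\|s_{t+1}\|^2\le-\langle g_{t+1},s_{t+1}\rangle=\langle\nu_t,s_{t+1}\rangle-\langle g_{t+1}+\nu_t,s_{t+1}\rangle .$$
The first term is at most $\langle\nu_t,y_t-x_{t+1}\rangle=\frac{2}{t+3}\langle\nu_t,y_t-z_t\rangle\le R_t$. The vector $g_{t+1}+\nu_t$ is within $2\delta$ of
$$[\nabla F(x_{t+1})-\nabla F(y_t)]+[\nabla F(y_t)-\nabla F(x_t)-s_t].$$
Apply (1) to $F$ and to the convex $1$-smooth function $\frac12\|\cdot\|^2-F$. The two brackets then have squared norms at most $2Q_{t+1}$ and $2P_t$. Thus
$$\|s_{t+1}\|^2\le2R_t+\|g_{t+1}+\nu_t\|^2\le2R_t+6Q_{t+1}+6P_t+12\delta^2 .$$
Together with (6) and $\|s_0\|\le1$, this gives $\sum_{t<T}S_t\|s_t\|^2=O(1)$.

Finally, (5) and the triangle inequality through $y_{t-1}$ give $\varrho(x_{t-1},x_t)^2\le2\Lambda\|s_{t-1}\|^2+4\Lambda Q_t$. Summing with weights $t^2\le4S_{t-1}$ proves the lemma. ∎

**Proof of Theorem 1.2.** Let $\eta=\delta/(2+\log_2T)$. For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Estimate $\nabla F(x_0)$ to error $\eta$. At time $t\ge1$, use fresh samples to estimate $\nabla F(x_t)-\nabla F(x_{t^-})$ to error $\eta$, and add the result to $g_{t^-}$ to obtain $g_t$. If all these estimates succeed, the run is $\delta$-accurate.

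Write $v_t=\varrho(x_{t^-},x_t)^2$. By a Chernoff bound, $O(\eta^{-1}\log(2T))$ samples give a number in $[v_t,3v_t+2\eta]$. Given this number, the vector Bernstein inequality [Pin94] shows that $O((v_t\eta^{-2}+\eta^{-1})\log(2T))$ further samples suffice for the difference. We choose the constants so that all steps succeed with probability at least $2/3$.

On this event $\sum_tv_t\le4T$, and we now derive a second bound. Consider the times $t\in(2^i,2^{i+1})$ with $t-t^-=2^l$. There are at most $2^{i-l}$ of them. Their intervals $(t^-,t]$ are disjoint and lie above $2^i$. By Cauchy–Schwarz and Lemma 3.1, their total contribution to $\sum_t v_t$ is
$$O\big(\min\{2^{i-l},\ 2^{l-2i}\Lambda\}\big)=O(2^{-l/3}\Lambda^{1/3}),$$
where we used $\min\{X,Y\}\le X^{2/3}Y^{1/3}$. Each power of two contributes at most $4$. Summing over $i$ and $l$ gives $\sum_tv_t=O(\Lambda^{1/3}\log(2T))$.

The stated sample bound follows, since $T/\eta=O(\eta^{-2})$. The estimator aborts if it exceeds this budget. ∎

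## 4 Lower Bounds for Adaptive Mean Estimation

### 4.1 Lipschitz Queries

View $\mathbb R^{mk}$ as $m$ blocks of $k$ coordinates. Consider queries $\psi_t(b_{<t};w)\in\mathbb R^{mk}$, where $b_{<t}=(b_1,\dots,b_{t-1})$ lists the previous answers. A transcript $(b_t)$ is *valid* for $D$ if
$$\|b_t-\mathbb E_D[\psi_t(b_{<t};\mathbf w)]\|\le1/30\quad\text{for every }t.$$

**Lemma 4.1.** *For all integers $r,m\ge1$ there are $k,M\le\mathrm{poly}(r,m)$, a domain $\mathcal W$ with a map $j:\mathcal W\to[m]$, queries $\psi_1,\dots,\psi_{2r}$, and a random distribution $D$ such that:*

1. *Under every realization of $D$, the index $j(\mathbf w)$ is uniform.*
2. *Each $\psi_t(\cdot\,;w)$ is $M$-Lipschitz, is supported on block $j(w)$, and has norm at most $2\sqrt m$.*
3. *Any estimator with $n<rm/24$ samples outputs a valid transcript with probability at most $1/10$.*

The first two items imply $\|\mathbb E\psi_t\|\le2$.

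The queries come in pairs. The first asks for a hidden vector, and an accurate answer must correlate with the noise in the samples used to compute it. The second asks which data points the answer correlates with. Every data point can check this, because it carries a very noisy copy of all the noise vectors. Points identified in this way hold almost no information about later hidden vectors.

*Proof.* Put $N=1000r$, $\zeta=N^{-3}$ and $s=8N^5$. Let $k\ge N$ be a sufficiently large polynomial in $r$ and $m$. A *standard* vector has law $\mathcal N(0,I_k/k)$.

**The distribution.** For each block, independently, draw independent standard vectors $p_Z$ for $Z\subseteq[N]$, and $\xi_{Z,v}$ for $v\in[N]\setminus Z$. These *secret* vectors determine $D$. A sample consists of a uniform block $j$, a uniform label $u\in[N]$, and the following vectors from block $j$:
$$o_Z=p_Z+\xi_{Z,u}\quad(u\notin Z),\qquad c_{Z,v}=\xi_{Z,v}+s\,\mathbf n_{Z,v}\quad(v\notin Z).$$
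The $\mathbf n_{Z,v}$ are standard vectors drawn afresh for each sample. The domain $\mathcal W$ consists of all tuples of this format. All queries are zero on *irregular* tuples, meaning those with some $\|o_Z\|>2$ or some $\|c_{Z,v}\|>3s$.

**The queries.** For $B\in\mathbb R^N$, let $\mu_Z(B)$ be the length of the set of $\theta\in[1,2]$ with $\{v:B_v\ge\theta\}=Z$. These numbers sum to $1$, and at most $N+1$ of them are nonzero. Also $\|\mu(B)-\mu(B')\|_1\le2\|B-B'\|_1$. So the unit vector $\lambda(B)=\mu(B)/\|\mu(B)\|$ is $\mathrm{poly}(N)$-Lipschitz in $B$.

Each block has its own vector $B$, initially zero. In round $i\in[r]$, write $\lambda=\lambda(B)$. On a regular tuple from block $j$, the two queries place in that block the vectors
$$\sqrt m\;\Pi_2\Big(\sum_{Z\not\ni u}\lambda_Zo_Z\Big)\qquad\text{and}\qquad\sqrt m\;\Pi_1\bigg(\Big(N\sum_{Z\not\ni v}\lambda_Z\langle e,c_{Z,v}\rangle\Big)_{v\in[N]}\bigg).$$
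Here $e=\Pi_2(\sqrt m\,b_{2i-1,j})$, and the second vector is padded with zeros. After the round, put $e'=\Pi_1(\sqrt m\,b_{2i,j})$ and add $(e'_v)^2$ to $B_v$ for each $v\in[N]$. In particular $\|B\|_1\le r$ at all times. Items 1 and 2 follow from these definitions.

**A likely event.** Condition on the blocks and labels of the samples. Call a block *light* if it has fewer than $r/12$ samples, and let $S$ be its set of sampled labels. We claim that, with probability at least $9/10$, the following hold in every light block.

- (a) The Gram matrix of the secret vectors is entrywise within $\zeta$ of the identity.
- (b) For the vector $e$ of every round and every $Z$,
$$\Big|\Big\langle e,\ p_Z-\sum_{u\in S\setminus Z}\xi_{Z,u}\Big\rangle\Big|\le\zeta,\qquad|\langle e,\xi_{Z,v}\rangle|\le\zeta\quad(v\notin S\cup Z).$$

To see this, put $\xi'_{Z,v}=\xi_{Z,v}-s^{-1}\sum_l\mathbf n^{l}_{Z,v}$, where $l$ ranges over the samples in the block. This vector is uncorrelated with every observed $c_{Z,v}$. Therefore the vectors
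$$p_Z-\sum_{u\in S\setminus Z}\xi'_{Z,u}\qquad\text{and}\qquad\xi'_{Z,v}\quad(v\notin S\cup Z)$$
are uncorrelated with all observed vectors, including the $o_Z$. By joint Gaussianity they are independent of the samples, and hence of $e$. Given $e$, their inner products with $e$ are centered Gaussians of variance $O(N/k)$.

If all $\|\mathbf n^l_{Z,v}\|\le2$, replacing $\xi'$ by $\xi$ changes these inner products by at most $4N^2/s=\zeta/2$. Thus (a) and (b) follow from $m\,2^{O(N)}$ events, each failing with probability $\exp(-\Omega(k\zeta^2/N))$. A union bound proves the claim.

**Progress in one round.** Assume (a) and (b), and suppose the transcript is valid. Define the error of a query in block $j$ as the norm of that block of $\sqrt m\,(b_t-\mathbb E\psi_t)$. Over all queries and blocks, the squared errors sum to at most $2rm/900$. More than half the blocks are light, so in some light block they sum to at most $4r/900$. In that block, more than $r/2$ rounds have both errors at most $1/10$. The projections defining $e$ and $e'$ do not increase these errors.

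Fix such a round and let $p=\sum_Z\lambda_Zp_Z$. Every $Z$ with $\lambda_Z\ne0$ has $|Z|\le r$. These sets involve at most $(N+1)^2$ secret vectors. By (a), their Gram matrix is within $0.002$ of the identity in operator norm. Hence the projection in the first query is inactive.

For large $k$, a fresh sample from the block is irregular with probability at most $0.001$. Ignoring this event, the conditional mean of the first query, divided by $\sqrt m$, is
$$\sum_Z\lambda_Z\Big(1-\frac{|Z|}N\Big)p_Z+\frac1N\sum_Z\sum_{v\notin Z}\lambda_Z\xi_{Z,v}.$$
This is within $\sqrt{1.002\,(r^2/N^2+1/N)}<0.032$ of $p$. So $\|e-p\|\le0.14$ and $\langle e,p\rangle\ge0.85$.

Put $\sigma_v=\sum_{Z\not\ni v}\lambda_Z\langle e,\xi_{Z,v}\rangle$. Since $\zeta\sum_Z\lambda_Z\le N^{-2}$, property (b) gives
$$\sum_{u\in S}\sigma_u\ge0.8,\qquad|\sigma_v|\le N^{-2}\quad(v\notin S).$$
Moreover, $\sigma_u=0$ if $B_u\ge2$, because $u$ then belongs to every $Z$ with $\lambda_Z\neq0$. It follows that $\|\sigma\|\ge0.8/\sqrt N$, so $\Pi_1(N\sigma)$ is a unit vector. Its part outside $S'=\{u\in S:B_u<2\}$ has norm at most $0.002$.

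On a fresh sample, the argument of $\Pi_1$ in the second query is $N\sigma$ plus noise of expected norm at most $2sN\sqrt{N/k}\le0.001$. Hence $e'$ is within $0.11$ of $\Pi_1(N\sigma)$. The round therefore adds at least $1/2$ to $\sum_{u\in S'}B_u$.

Over all such rounds, more than $r/4$ is added to coordinates in $S$ that are below $2$ at the time. Each increment is at most $1$, so each coordinate can receive at most $3$ in this way. This contradicts $|S|<r/12$. ∎

### 4.2 Reducing the Lipschitz Constant

We will store the transcript using random Fourier features [RR07]. The next lemma shows that decoding is stable. Its last step is Federer's argument for sets of positive reach [Fed59].

**Lemma 4.2.** *For $d_0\ge1$ and $\rho\ge2$ there is a $2$-Lipschitz map $E:\mathbb R^{d_0}\to\mathbb R^{d_1}$, with $d_1=\mathrm{poly}(d_0,\log\rho)$, $E(0)=0$ and $\|E\|\le2$, that has the following property. Let $\Omega$ be a compact convex subset of the ball of radius $\rho$. Let $y,y'$ be within $1/36$ of $E(\Omega)$ and of each other. If $b,b'\in\Omega$ minimize $\|y-E(b)\|$ and $\|y'-E(b')\|$, then*
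$$\|b-b'\|\le6\|y-y'\|.$$

*Proof.* Take $E(b)=L^{-1/2}(e^{\mathrm i\langle\mathbf g_l,b\rangle}-1)_{l\le L}\in\mathbb C^L$, with independent $\mathbf g_l\sim\mathcal N(0,I)$. For $L=\mathrm{poly}(d_0)$, Chebyshev's inequality shows that, with probability at least $3/4$, all empirical moments of orders two and four are within $d_0^{-2}/2$ of their means. Then, for every $v$,
$$\tfrac12\|v\|^2\le\tfrac1L\sum_l\langle\mathbf g_l,v\rangle^2\le2\|v\|^2,\qquad\tfrac1L\sum_l\langle\mathbf g_l,v\rangle^4\le4\|v\|^4 .$$
So $E$ is $2$-Lipschitz, its derivative satisfies $\|E'(b)v\|\ge\|v\|/\sqrt2$, and
$$\|E(b+v)-E(b)-E'(b)v\|\le\|v\|^2.\tag{7}$$

For $\|v\|\ge1/4$ we have $\mathbb E\|E(v)\|^2=2(1-e^{-\|v\|^2/2})>0.06$. Take a $1/40$-net of the shell $1/4\le\|v\|\le2\rho$. For $L=\mathrm{poly}(d_0,\log\rho)$, Hoeffding's inequality gives $\|E(v)\|\ge0.2$ on the whole net with probability at least $3/4$. Fix an outcome in both events. Then $\|E(v)\|\ge0.15$ on the shell.

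Now let $v=b'-b$ and $\Delta=E(b')-E(b)$. We have $\|E(v)\|=\|\Delta\|\le1/12$, so $\|v\|<1/4$. By (7), $\|\Delta\|\ge\|v\|/3$.

Optimality of $b$ gives $\langle y-E(b),E'(b)v\rangle\le0$, so $\langle y-E(b),\Delta\rangle\le\|v\|^2/36$ by (7). Adding the symmetric inequality for $b'$ gives
$$\langle y-y'+\Delta,\Delta\rangle\le\|v\|^2/18\le\|\Delta\|^2/2 .$$
Thus $\|\Delta\|\le2\|y-y'\|$, which proves the claim. ∎

We now replace the queries by an iteration. Its state holds an encoded transcript at scale $A$ and the latest answer at scale $a$.

**Lemma 4.3.** *Fix the queries of Lemma 4.1 and numbers $0<a\le A$. There are $J=O(r\log(2rmA/a))$, $d_1=\mathrm{poly}(r,m,\log(2A/a))$, subsets $X_0,\dots,X_J$ of the ball of radius $4A$ in $\mathbb R^{d_1}\times\mathbb R^{mk}$, and maps*
$$\phi_i(u,w)=(\theta_i(u),\,q_i(u,w))\qquad(u\in X_i,\ i<J),$$
*all independent of $D$, with the following properties. Write $\Phi_i(u)=\mathbb E_D[\phi_i(u,\mathbf w)]$.*

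1. *The map $\theta_i$ is $144$-Lipschitz and has norm at most $2A$. The map $q_i(\cdot,w)$ is $(144a\sqrt m/A)$-Lipschitz, has norm at most $2a\sqrt m$, and is supported on block $j(w)$.*
2. *The set $X_0$ contains the ball of radius $a/420$ about $0$. For $u\in X_i$, the set $X_{i+1}$ contains the ball of that radius about $\Phi_i(u)$.*
3. *If $u_0\in X_0$ and $\|u_{i+1}-\Phi_i(u_i)\|\le a/420$ for all $i<J$, then a fixed function of $u_J$ is a valid transcript.*

*Proof.* Let $\ell$ be the least positive integer with $2^\ell\ge12r(\ell+2)(M+1)A/a$, and put $J=2r(\ell+2)$. Each query receives one *asking* step, then one *reading* step, then $\ell$ *doubling* steps.

Let $\mathcal H$ be the set of transcripts with all $\|b_t\|\le2$. Define diagonal matrices $G_0,\dots,G_J$ as follows. The matrix $G_i$ multiplies $b_t$ by $0$ if query $t$ has not been read in the first $i$ steps. Otherwise it multiplies $b_t$ by $2^la/A$, where $l\le\ell$ counts the doubling steps of query $t$ among them.

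Take $E$ from Lemma 4.2 with $d_0=2rmk$ and $\rho=2^{\ell+1}\sqrt{2r}$, and let
$$X_i=\{(y,z):\ \mathrm{dist}(y/A,\,E(G_i\mathcal H))\le1/36,\ \|z\|\le3a\}.$$
Decode $u=(y,z)\in X_i$ to the transcript $b\in\mathcal H$, with unread entries zero, for which $E(G_ib)$ is nearest to $y/A$. It is unique by Lemma 4.2.

Let $b^+=b$, except that in the reading step of query $t$ we put $b^+_t=\Pi_2(z/a)$. Define $\theta_i(u)=A\,E(G_{i+1}b^+)$. Define $q_i(u,w)=a\,\psi_t(b_{<t};w)$ in the asking step of query $t$, and $q_i=0$ in all other steps. Item 2 and the norm bounds follow at once.

For states at distance at least $A/36$, the norm bounds imply the Lipschitz bounds. For closer states, Lemma 4.2 gives $\|G_i(b-b')\|\le6\|y-y'\|/A$. Then $\theta_i$ changes by at most $24\|y-y'\|+2\|z-z'\|$. In an asking step all earlier entries have been doubled $\ell$ times, so $q_i$ changes by at most $6M2^{-\ell}\|y-y'\|\le(a/A)\|y-y'\|$. This proves item 1.

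For item 3, put $c=1/420$ and output the decoding of $u_J$. If $b^{\rm new}$ is the decoding of $u_{i+1}$, Lemma 4.2 gives $\|G_{i+1}(b^{\rm new}-b^+)\|\le6ca/A$. So an entry that has been doubled $l$ times moves by at most $6c\,2^{-l}$ in a step. The fully doubled entries move jointly by at most $6c\,2^{-\ell}$.

The value read for $b_t$ is within $c$ of the mean of $\psi_t$ at the transcript decoded when it was asked. Afterwards $b_t$ moves by at most $12c+6cJ2^{-\ell}$ in total. From the asking step onward, $b_{<t}$ moves by at most $6cJ2^{-\ell}$. The final error is therefore at most
$$13c+6c(M+1)J2^{-\ell}\le14c=1/30.\qquad∎$$

## 5 Lower Bound for the Accelerated Method

In this section constants may depend on $h$.

### 5.1 A Reference Trajectory

We need a trajectory of (3) that satisfies the convexity inequalities with slack. We obtain it from maxima of affine functions with orthogonal gradients, as in the lower bounds of Nemirovsky and Yudin [NY83].

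**Lemma 5.1.** *Fix a sufficiently large constant $t_0$. For all $T\ge2$ and $\gamma>0$ there are vectors $\bar g_t\in\mathbb R^{O(T)}$ and numbers $\bar f_t$, for $t\le T$, with the following properties. Let $\bar x_t,\bar y_t,\bar z_t$ be the iterates (2) for these vectors without projections, and put*
$$V_{st}=\bar f_s-\bar f_t-\langle\bar g_t,\bar x_s-\bar x_t\rangle .$$

1. *The vectors $\bar g_t,\bar x_t,\bar y_t,\bar z_t$ and $t(\bar x_t-\bar x_{t-1})$ have norm $O(\gamma\sqrt{\log T})$.*
2. *$V_{st}\ge(4/h)\|\bar g_s-\bar g_t\|^2$.*
3. *If $s,t<t_0$, then $\bar g_s=\bar g_t$ and $V_{st}=0$. Otherwise $V_{st}\ge\Omega(\gamma^2)\sum i^{-3}$, where the sum is over $\min(s,t)<i\le\max(s,t)$.*

*Proof.* Let $W=\lceil24/h\rceil$ and fix $t_1\in[t_0,t_0+W)$. Define *switch times* $t_l=t_1+(l-1)W$ for $l\ge1$, and windows $I_0=[0,t_1)$ and $I_l=[t_l,t_{l+1})$. With orthonormal vectors $e_l$, put
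$$\bar g_t=\gamma_le_l\quad(t\in I_l),\qquad\gamma_l^2=\frac{\gamma^2}{\sum_{i\in I_l}\omega_i},\qquad\mu_l=\frac{\gamma^2}{2\pi_{t_l}}\quad(l\ge1).$$
Let $U_l(t)=\beta_l+\gamma_l\langle e_l,\bar x_t\rangle$, with offsets $\beta_l$ chosen so that $U_l(t_l)-U_{l-1}(t_l)=\mu_l$. By (4),
$$U_l(t)-U_l(t+1)=\gamma_l^2\sum_{i\in I_l,\ i\le t}\kappa_{t,i}\ \ge0 .$$

This decrement is zero before $I_l$. It is at least $\gamma^2/\pi_t$ at the last time of $I_l$, and exactly $\gamma^2/\pi_t$ after $I_l$. For $l\ge1$ and $t=t_l+j\in I_l$, it equals $2\mu_l((j+2)/W+o(1))$. In this proof, $o(1)$ tends to zero as $t_0\to\infty$, uniformly in $l$. We claim that
$$U_l(t)-U_{l-1}(t)\le-\mu_l\quad(t<t_l),\qquad U_l(t)-U_{l-1}(t)\ge\mu_l\quad(t\ge t_l).\tag{8}$$

Up to time $t_l$, the sequence $U_l$ is constant, while $U_{l-1}$ is nonincreasing and drops by at least $2\mu_l$ in the last step. This gives the first inequality. During the next $n\le W$ steps, the difference changes by
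$$2\mu_l\sum_{j<n}\Big(1-\frac{j+2}W+o(1)\Big)\ge2\mu_ln\Big(\frac14-o(1)\Big)\ge0 .$$
After that it is constant. This proves (8).

Put $\bar f_t=U_l(t)$ for $t\in I_l$. If $s\in I_{l'}$ and $t\in I_l$, then $V_{st}=U_{l'}(s)-U_l(s)$. By (8), this is at least the sum of the $\mu_j$ over the switch times $t_j\in(\min(s,t),\max(s,t)]$.

For large $t_0$, both $\gamma_{j-1}^2$ and $\gamma_j^2$ are at most $3\mu_j/W$. Hence $\|\bar g_s-\bar g_t\|^2\le6V_{st}/W$, which gives item 2.

Now take the orthogonal direct sum of this construction over the $W$ choices of $t_1$, adding the values $\bar f_t$. Item 2 is preserved. Every integer $i\ge t_0$ is a switch time of one summand, and contributes $\gamma^2/(2\pi_i)$. Since $t_0$ is a constant, item 3 follows.

For item 1, note that $\|\bar g_t\|=O(\gamma(t+1)^{-3/2})$. Orthogonality between windows gives $\|\bar z_t\|^2=O(\gamma^2\log T)$. The point $\bar x_{t+1}$ is a convex combination of $\bar z_t$ and $\bar x_t-\bar g_t$, so $\|\bar x_t\|\le\max_i\|\bar z_i\|+\sum_i\|\bar g_i\|$. Finally, $\|\bar x_{t+1}-\bar x_t\|\le\frac2{t+3}\|\bar z_t-\bar x_t\|+\|\bar g_t\|$. ∎

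We also need two facts about the linear recursion (3). Call the pair $(x_t,y_{t-1})$ its *state* at time $t$.

**Damping.** Suppose $g_t=(h/2)x_t+e_t$, and put $\beta=1-h/2$. As $t\to\infty$, the transition matrix of the state tends to $\begin{pmatrix}2\beta&-1\\ \beta&0\end{pmatrix}$, whose eigenvalues have modulus $\sqrt\beta<1$. For large $t_0$, all transitions with $t\ge t_0$ are therefore uniform contractions in one fixed norm. After $j$ such steps the state has norm at most
$$Ce^{-cj}\,\|\text{initial state}\|+C\max\|e_t\|,\tag{9}$$
for constants $c,C>0$.

**Free motion.** If the initial state and all gradients have norm $O(\delta)$, then $\|x_{t+1}-x_t\|$ grows by $O(\delta)$ per step. After $j$ steps the state has norm $O(j^2\delta)$. By (4), adding $-v$ to $g_t$ adds $\big(\sum_{s=t}^{t+j-1}\kappa_{s,t}\big)v$ to $x_{t+j}$.

### 5.2 The Loss Function

We use the interpolation theorem for smooth convex functions [THG17, ALM18] in the following form.

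**Lemma 5.2.** *Let $H$ be positive definite. Let $(x_\iota,g_\iota,f_\iota)$ be a nonempty family with $\|g_\iota\|\le1$ such that, for all $\iota,\iota'$,*
$$f_{\iota'}-f_\iota-\langle g_\iota,x_{\iota'}-x_\iota\rangle\ge\tfrac12\|g_{\iota'}-g_\iota\|_{H^{-1}}^2.\tag{10}$$
*Then there is a differentiable convex $1$-Lipschitz function $f$ with $\nabla f(x_\iota)=g_\iota$ and $V_f(y,x)\le\frac12\|y-x\|_H^2$.*

*Proof.* Let $p(z)=\sup_\iota\{f_\iota+\langle g_\iota,z-x_\iota\rangle+\frac12\|g_\iota\|^2_{H^{-1}}\}$. By (10), the index $\iota$ attains the supremum at $z=x_\iota-H^{-1}g_\iota$. So $p$ is finite, convex and $1$-Lipschitz, and has subgradient $g_\iota$ there. Its Moreau envelope $f(x)=\min_z\{p(z)+\frac12\|x-z\|_H^2\}$ has the required properties. ∎

**Parameters.** From now on $o(1)$ refers to $\delta\to0$. Let $K=\Theta(\log(1/\delta))$ be an integer with $e^{-cK}\le\delta$, where $c$ is the constant in (9). Put
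$$T'=\Big\lfloor\min\Big\{T,\ \frac{\Lambda^{1/3}}K,\ \frac1{\sqrt{K^5\delta}}\Big\}\Big\rfloor,\qquad r=\Big\lfloor\frac{c'T'}{K^2}\Big\rfloor,$$
where $c'>0$ is a small constant. Assume for now that $r\ge1$, and set
$$a=K^3\delta,\qquad A=\frac1{K\,T'^{3/2}},\qquad m=\Big\lfloor\frac1{(16a)^2}\Big\rfloor,\qquad\gamma=K^{-2/3}.$$
For small $\delta$ these choices satisfy
$$a\le\delta^{3/4}\le A,\qquad a\le\frac1{K^2T'^2},\qquad\frac1{A^2}\le\frac\Lambda K,\qquad\frac1{mA}=o(\delta),\qquad\frac1{mA^2}=o(1).\tag{11}$$

Apply Lemmas 4.1 and 4.3 with these parameters. Then $J=O(rK)$, so $(J+1)K\le T'$ if $c'$ is small enough. Apply Lemma 5.1 with $T'$ and $\gamma$. All vectors in its first item have norm $o(1)$.

**Schedule.** The ambient space is the product of three factors: the space of the reference trajectory, and two *registers*, each a copy of $\mathbb R^{d_1}\times\mathbb R^{mk}$. Its dimension is $\mathrm{poly}(1/\delta)$. Let $\mathcal K$ be its unit ball.

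For $0\le i<J$, *phase $i$* consists of the $K$ times starting at $(i+1)K$. Its first time is a *transfer time*. In each phase one register is the *source* and the other is the *target*, and the roles alternate from phase to phase. Define matrices $Q_t$ as follows.

- For $t<t_0$, let $Q_t=0$.
- For $t_0\le t<K$ and at transfer times, let $Q_t=(h/2)I$.
- At the other times of a phase, let $Q_t$ be $0$ on the target and $(h/2)I$ on the other two factors.

At a transfer time $t$, put $\Gamma_t=\sum_{s=t}^{t+K-1}\kappa_{s,t}$. Since $t\ge K$ is large, each term is at least $\omega_t/\pi_{2t}\ge1/10$. So $\Gamma_t\ge K/10$.

**Interpolation data.** Let $P_w^1$ and $P_w^2$ project onto block $j(w)$ in the two registers, and let $P_w=P_w^1+P_w^2$. Define
$$\chi(z)=\max_{\|y\|\le1/8}\Big(\langle y,z\rangle-\frac{A^2}2\|y\|^2\Big),\qquad\chi_w(x)=\chi(P_w^1x)+\chi(P_w^2x).$$
The function $\chi_w$ is convex, $\frac14$-Lipschitz and $A^{-2}$-smooth. Also $\chi(0)=0$ and $\nabla\chi(0)=0$.

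For $t<(J+1)K$, call a vector $\Delta$ *admissible at time $t$* if its reference component has norm at most $a$ and $\|\Delta\|\le C_0A$. Here $C_0$ is a sufficiently large constant, depending only on $C$ in (9). At the transfer time of phase $i$, we also require that the source component $u$ of $\Delta$ lie in $X_i$ and that the target component be zero. In this case, let $k_t(\Delta,w)$ be $\phi_i(u,w)/\Gamma_t$, placed in the target register. At other times let $k_t=0$.

For every admissible $\Delta$, prescribe at the point $\bar x_t+\Delta$ the following data:
$$\begin{aligned}\text{value:}\quad&\bar f_t+\langle\bar g_t,\Delta\rangle+\tfrac12\|\Delta\|_{Q_t}^2+\chi_w(\Delta),\\ \text{gradient:}\quad&\bar g_t+Q_t\Delta+\nabla\chi_w(\Delta)-k_t(\Delta,w).\end{aligned}\tag{12}$$

**Lemma 5.3.** *There is a loss $f$ with the gradients (12) such that every distribution $D$ from Lemma 4.1 gives an $(h,\Lambda)$-instance. For every $\Delta$ admissible at time $t$,*
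$$\big\|\nabla F(\bar x_t+\Delta)-\bar g_t-Q_t\Delta+\mathbb E[k_t(\Delta,\mathbf w)]\big\|\le\delta.\tag{13}$$

*Proof.* Since $2a\sqrt m\le1/8$, the gradients in (12) have norm at most $1/4+o(1)$. We verify (10) for
$$H_w=\tfrac{3h}4I+A^{-2}P_w .$$
For any $y$, and any $z$ in the range of $P_w$,
$$\tfrac12\|y+z\|_{H_w^{-1}}^2\le\frac2{3h}\|y\|^2+\frac{A^2}2\|z\|^2.\tag{14}$$
This follows by writing the left side as $\max_x\{\langle y+z,x\rangle-\frac12\|x\|_{H_w}^2\}$ and maximizing the two parts separately. We apply (14) to a difference of two gradients, with $z$ collecting the contributions of $\nabla\chi_w$ and $q_i$.

*Two points $\Delta,\Delta'$ at the same time $t$.* The vector $k_t$ is orthogonal to $\Delta'-\Delta$. So the left side of (10) equals
$$\tfrac12\|\Delta'-\Delta\|_{Q_t}^2+V_{\chi_w}(\Delta',\Delta).$$
At a transfer time, $k_t$ is the only part of the gradient in the target register, so it is orthogonal to the other parts. By (14) and Lemma 4.3, the right side of (10) is at most
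$$\tfrac13\|\Delta'-\Delta\|_{Q_t}^2+\frac{A^2}2\|\nabla\chi_w(\Delta')-\nabla\chi_w(\Delta)\|^2+O(K^{-2})\|\Delta'-\Delta\|^2 .$$
The middle term is at most $V_{\chi_w}(\Delta',\Delta)$ by (1). The last term occurs only at transfer times, when $Q_t=(h/2)I$. It is then at most $\frac16\|\Delta'-\Delta\|_{Q_t}^2$ for large $K$. Thus (10) holds.

*Two times below $t_0$.* By Lemma 5.1, the data come from a single affine function plus $\chi_w$. So (10) follows from (1) and (14).

*Any other pair $\bar x_t+\Delta$ and $\bar x_s+\Delta'$.* The left side of (10) is at least
$$V_{st}+\langle\bar g_s-\bar g_t,\Delta'\rangle-\langle Q_t\Delta,\bar x_s-\bar x_t\rangle+V_{\chi_w}(\Delta',\Delta)+\langle k_t(\Delta,w),\Delta'\rangle-O(A^2).$$
At a transfer time, the $\theta_i$ part of $k_t$ contributes $O(A^2)$ in absolute value. For the $q_i$ part, let $z'$ be block $j(w)$ of $\Delta'$ in the target register of time $t$. Since $\Delta$ vanishes on that register, $V_{\chi_w}(\Delta',\Delta)\ge\chi(z')$. By the definition of $\chi$,
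$$\chi(z')+\langle q_i/\Gamma_t,z'\rangle\ge-A^2 .$$
At all times, the left side of (10) is therefore at least
$$V_{st}-a\|\bar g_s-\bar g_t\|-a\|\bar x_s-\bar x_t\|-O(A^2).$$
By (14), the right side is at most $\frac4{3h}\|\bar g_s-\bar g_t\|^2+O(A^2)$. Since $a\le A$, it suffices to show
$$V_{st}\ge\frac2h\|\bar g_s-\bar g_t\|^2+a\|\bar x_s-\bar x_t\|+O(A^2).$$

The first term is at most $V_{st}/2$ by item 2 of Lemma 5.1. By item 1 and (11), the other two terms are $O(K^{-2})\sum i^{-3}$, with the sum as in item 3. That item gives $V_{st}\ge\Omega(K^{-4/3})\sum i^{-3}$. So (10) holds for large $K$.

Lemma 5.2 now defines $f(\cdot,w)$. It is measurable in $w$, because the supremum in that lemma can be taken over a countable dense set of admissible points. Each loss is $(\frac{3h}4+A^{-2})$-smooth, and this number is at most $\Lambda$ by (11).

Since $j(\mathbf w)$ is uniform, $\mathbb E[H_{\mathbf w}]\preceq(\frac{3h}4+\frac1{mA^2})I\preceq hI$. So $F$ is $h$-smooth. Finally, orthogonality of the blocks gives $\|\mathbb E\nabla\chi_{\mathbf w}(\Delta)\|\le\|\Delta\|/(mA^2)=o(\delta)$, which proves (13). ∎

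### 5.3 Following an Accurate Run

**Lemma 5.4.** *Consider any $\delta$-accurate run of $T$ steps on one of these instances. For $i<J$, let $u_i$ be the component of $x_{(i+1)K}$ in the source register of phase $i$. Let $u_J$ be the component of $x_{(J+1)K}$ in the target register of the last phase. Then $u_0\in X_0$, and $\|u_{i+1}-\Phi_i(u_i)\|\le a/420$ for all $i<J$.*

*Proof.* Drive the recursion without projections by the gradients of the run, and let $\Delta_t=x_t-\bar x_t$. In each of the three factors, these deviations obey (3) with gradients $g_t-\bar g_t$. Below, "state" refers to the deviations $(x_t-\bar x_t,\ y_{t-1}-\bar y_{t-1})$.

We show by induction on time that all states have norm $O(A)$. This also shows that omitting the projections is harmless. Indeed, $2z_t=(t+3)x_{t+1}-(t+1)y_t$, so $\|z_t-\bar z_t\|=O(T'A)=o(1)$. Thus the unprojected $y_t$ and $z_t$ lie in the unit ball, and the true run agrees with the unprojected one for another step.

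For $t<t_0$, inequality (13) gives $\|g_t-\bar g_t\|\le2\delta$, so all states are $O(\delta)$. From time $t_0$ to time $K$, all three factors are damped with errors at most $2\delta$. Throughout, the deviations are $O(\delta)=o(a)$ and hence admissible. By (9), each state has norm at most $3C\delta$ at time $K$. In particular $u_0\in X_0$.

Suppose that at the transfer time $t$ of phase $i$:

- $u_i\in X_i$, and the source state has norm at most $8A$;
- the target state and the reference state have norm at most $3C\delta$.

Let $\tilde\Delta$ be $\Delta_t$ with its target component set to zero. It is admissible and is within $O(\delta)$ of $\Delta_t$. By (13) and smoothness of $F$,
$$g_t-\bar g_t=\frac h2\tilde\Delta-\frac{\Phi_i(u_i)}{\Gamma_t}+O(\delta),$$
with $\Phi_i(u_i)$ placed in the target. At each later time $s$ of the phase, $g_s-\bar g_s$ is within $2\delta$ of $Q_s\Delta_s$, provided $\Delta_s$ is admissible.

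The source and reference factors are damped. By (9), their states remain $O(A)$ and $O(\delta)$ respectively. Applying (9) to the last $K-1$ steps shows that both end the phase with norm at most $O(e^{-cK}A)+2C\delta\le3C\delta$.

The target is in free motion, with the extra gradient $-\Phi_i(u_i)/\Gamma_t$ at time $t$. For $1\le j\le K$, its component at time $t+j$ is
$$\frac{\sum_{s=t}^{t+j-1}\kappa_{s,t}}{\Gamma_t}\,\Phi_i(u_i)+O(K^2\delta).$$
The coefficient lies in $[0,1]$ and equals $1$ at $j=K$. Also $K^2\delta=o(a)$ and $\|\Phi_i(u_i)\|\le3A$. So the target state stays below $8A$, and $\|u_{i+1}-\Phi_i(u_i)\|\le a/420$. By Lemma 4.3, $u_{i+1}\in X_{i+1}$.

At each time, these bounds use only the gradients of earlier times. They imply admissibility at the remaining times of the phase, by the choice of $C_0$. After the registers exchange roles, the two displayed assumptions hold for the next phase. ∎

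**Proof of Theorem 1.1.** Write $T_*=\min\{T,\delta^{-1/2},\Lambda^{1/3}\}$.

Suppose $r\ge1$. By Lemmas 5.4 and 4.3, a fixed function of any $\delta$-accurate run is a valid transcript. An estimator that succeeds with probability $2/3$ on every instance also does so on the random instance of Lemma 4.1. Hence
$$n\ge\frac{rm}{24}=\Omega\Big(\frac{T'}{K^8\delta^2}\Big)=\Omega\Big(\frac{T_*}{K^{21/2}\delta^2}\Big).$$
For small $\delta$ this implies the stated bound.

If $r=0$, then $T_*=O(K^{9/2})$ and the claimed bound is $o(\delta^{-2})$. Take $f(x,w)=wx$ on $[-1,1]$, with $w\in\{-1,1\}$. Producing $g_0$ then amounts to estimating the bias of a coin to error $\delta$, which needs $\Omega(\delta^{-2})$ samples. ∎

## 6 Application to Statistical Queries

The algorithm of [FGV15] uses $T=\Theta(\varepsilon^{-1/2})$ and $\delta=\varepsilon/12$. It estimates gradients through a Kashin representation [FGV15, Section 3.1.1]. This consists of a $d\times2d$ matrix $U$ of norm $1$ and a map $c:\mathbb R^d\to\mathbb R^{2d}$ with
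$$Uc(v)=v,\qquad\|c(v)\|_\infty\le C_*\|v\|/\sqrt{2d},$$
where $C_*$ is an absolute constant. After rescaling, valid answers to the $2d$ queries of step $t$ form a vector $\tilde c_t$ with
$$\|\tilde c_t-\mathbb E[c(\nabla f(x_t,\mathbf w))]\|_\infty\le\delta/\sqrt{2d}.$$
The algorithm then uses $g_t=U\tilde c_t$.

**Corollary 6.1.** *Let $n_*=\min\{\Lambda^{1/3},\varepsilon^{-1/2}\}/\varepsilon^2$. Answering all queries of this algorithm on $(1,\Lambda)$-instances with probability $2/3$ requires $\tilde\Omega(n_*)$ samples, already for $d=\mathrm{poly}(1/\varepsilon)$. In every dimension, $\tilde O(n_*)+O(\varepsilon^{-2}\log d)$ samples suffice. Here the tildes hide only powers of $\log(1/\varepsilon)$.*

*Proof.* Valid answers give a $\delta$-accurate run, so Theorem 1.1 gives the lower bound.

For the upper bound, let $\eta=\delta/(1+2C_*)$. Use Theorem 1.2 to generate an $\eta$-accurate run $(g_t)$. Increasing the constants in its proof raises the success probability to $5/6$.

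Reserve one independent batch of $O(\eta^{-2}\log(2dT))$ samples. Let $\hat c_t$ be the average of $c(\nabla f(x_t,w))$ over this batch. The iterates are independent of the batch. So with probability at least $5/6$, every coordinate of every $\hat c_t$ has error at most $\eta/\sqrt{2d}$. When both events hold, $\|g_t-U\hat c_t\|\le2\eta$.

Answer with $\tilde c_t=\hat c_t+c(g_t-U\hat c_t)$. Each coordinate has error at most $(1+2C_*)\eta/\sqrt{2d}=\delta/\sqrt{2d}$. Also $U\tilde c_t=g_t$, so the algorithm follows exactly the generated run. ∎

## 7 Conclusions

For the accelerated algorithm of [FGV15], the gap between estimation complexity and the cost of answering all queries cannot be closed. Under the assumptions of that paper, reusing samples saves at most logarithmic factors over fresh batches. Smoothness of the individual losses narrows the gap according to a cube-root law. Three questions remain.

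1. Is there a different SQ algorithm with $\tilde O(\varepsilon^{-1/2})$ rounds whose queries can be answered from $\tilde O(\varepsilon^{-2})$ samples when only $F$ is smooth? Our lower bound concerns the method (2).
2. Our instances have polynomial dimension, but each data point has an exponentially long description. Does the bound hold with descriptions of polynomial length?
3. What is the smallest dimension in which $\varepsilon^{-5/2}$ samples are needed?
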